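\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The Gap Above Rate One\\ in Very Pliable Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero-error very-pliable index code for messages over an alphabet of size $k$ has at least $k$ codewords. This paper asks how closely this bound can be approached on an instance that has no pliable code of rate one. The answer is that an overhead of a constant number of bits is both necessary and sufficient. Every such instance needs at least $3k/2$ codewords, and for each $k$ some such instance needs at most $4k$, whereas pliable codes need at least $k^2$. Consequently, the smallest optimal very-pliable rate above one, among instances with $m$ messages, is $1+\Theta(1/\log m)$. For every $k$ and $d$, an instance of pliable rate $2^d$ is also constructed that can be served very pliably by one $k$-ary symbol and $2d$ bits.
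\end{abstract}

\section{Introduction}

In index coding~\cite{baryossef}, a sender broadcasts to receivers that each hold some of its messages and want a particular further one. In pliable index coding~\cite{brahma}, any further message will do, and the code designer decides which one each receiver gets. Ong and Vellambi~\cite{ongvellambi} introduced \emph{very-pliable} (VP) index coding, in which this decision may change with the values of the messages.

They proved that a VP code over an alphabet of size $k$ has at least $k$ codewords, so that its rate is at least one. They also showed that the extra freedom is useful: on an instance with three messages, it lowers the number of codewords from 9 to 7 for $k=3$, and from 16 to 11 for $k=4$.

For pliable codes, the situation near rate one is simple. Either a single sum of messages serves every receiver, or at least $k^2$ codewords are needed. The codes of~\cite{ongvellambi} lie inside this otherwise empty range, which raises a question. \emph{If no single sum serves every receiver, how close to $k$ can the number of codewords of a VP code be?}

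Existing results do not rule out $k$ itself, and give no example far below $k^2$. The bound $k^2/(m+1)$ of~\cite{ongvellambi} concerns one family of instances and weakens as the number $m$ of messages grows. The converses for pliable index coding that use decoding chains~\cite{liu}, absent receivers~\cite{absent} or nested side information~\cite{nested} all start from a fixed decoding choice, so they do not cover VP codes. This paper answers the question up to a constant factor for every $k$.

\subsection{Contributions}

We prove the following, always for zero-error codes.
\begin{enumerate}
\item A VP code with fewer than $3k/2$ codewords can be replaced by a single sum of messages. This holds for every instance and every $k$. In particular, it identifies all cases of equality in the rate-one bound of~\cite{ongvellambi}.
\item Place an odd number $m$ of messages on a cycle, and let each adjacent pair be what one receiver lacks. The pliable rate is two, but the optimal VP code has $\Theta(k+k^2/m)$ codewords, and at most $4k$ if $m>8k$. For fixed $m$, it has $k^2/m+O(k)$ codewords. The case $m=3$ is the example of~\cite{ongvellambi}.
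\item Among instances with $m$ messages, the smallest optimal VP rate above one is $1+\Theta(1/\log m)$.
\item For all $k$ and $d$, there is an instance, depending on both, that has pliable rate $2^d$ and a VP code with $4^dk$ codewords. For binary messages, $2d+1$ bits thus replace $2^d$ bits.
\end{enumerate}

For Result~1, we show that in a small code, each value of a receiver's side information singles out one dominant message, and that the dominant messages of different receivers are compatible. Result~2 uses a hat-guessing game in which a two-bit hint names one of many messages and reveals its value. Result~3 follows from the first two and a counting argument. Result~4 comes from playing the game recursively on codewords.

Several ingredients have precedents. Brakensiek and Guruswami~\cite{bg} found a dominant coordinate in colourings of tensor powers of the $k$-clique with at most $2k-2$ colours. If $k=2$ and every receiver lacks two messages, VP codes are colourings of a Cayley graph on $\mathbb Z_2^m$, and a gap follows from Payan's theorem~\cite{payan} that no such graph has chromatic number three. Choosing a correct guesser by a modular sum is standard in hat games~\cite{hats}. Our two-player games are decompositions of complete bipartite graphs into star forests, as studied by Egawa et al.~\cite{egawa}, and we claim no novelty for them. Substitution of instances into one another was used to amplify index-coding gaps in~\cite{bkl}. The proofs below are self-contained.

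\section{Problem Formulation}

Write $[a:b]=\{a,\dots,b\}$ and $x_S=(x_i:i\in S)$. Logarithms are to base two. The sender has $m$ messages, with realisation $x\in[0:k-1]^m$, where $k\ge2$. We name a receiver by its \emph{request set} $R\ne\emptyset$, the set of indices of the messages that it lacks. Its side information is $x_H$, where $H=[1:m]\setminus R$. An instance consists of $m$ and a nonempty family $\cR$ of request sets.

A VP code of size $t$ consists of
\begin{itemize}
\item an encoder $\E:[0:k-1]^m\to[0:t-1]$;
\item for each $R\in\cR$, a decoder that, for every $x$, maps $\E(x)$ and $x_H$ to a pair $(i,v)$ with $i\in R$ and $x_i=v$.
\end{itemize}
The code is \emph{pliable} if each decoder always outputs the same index $i$. Let $t_k$ be the least size of a VP code for the instance. As in~\cite{ongvellambi}, the optimal VP rates are
\begin{equation}
\alpha_k=\frac{\log t_k}{\log k},\qquad \alpha_*=\inf_k\alpha_k,
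\end{equation}
and $\beta_k$, $\beta_*$ are their counterparts for pliable codes. We have $1\le\alpha_k\le\beta_k$, where the first inequality is~\cite[Thm.~1]{ongvellambi}. A code can be restricted to a smaller alphabet, so $t_k$ is nondecreasing in $k$.

Call $S\subseteq[1:m]$ an \emph{exact set} if $|S\cap R|=1$ for every $R\in\cR$. In that case, $\sum_{i\in S}x_i \bmod k$ is a pliable code, and $\alpha_k=\beta_k=1$ for every $k$. The quantity of interest is
\begin{equation}
\tau(k)=\min\{t_k:\text{the instance has no exact set}\},
\end{equation}
where the number of messages is unrestricted.

An \emph{$R$-view} is a set $Q$ consisting of all realisations with prescribed values outside $R$. On $Q$, the output of receiver $R$ depends only on the codeword. For $c\in\E(Q)$, we call this output the \emph{label} of $c$ in $Q$. If the label is $(i,v)$, then every $y\in Q$ with $\E(y)=c$ has $y_i=v$. For $i\in R$, put
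\begin{equation}
L_i(Q)=\{v:(i,v)\text{ is a label in }Q\}.
\end{equation}

\begin{example}\label{eg:half}
Let $k$ be even, $m=4$ and $\cR=\{\{1,2,3\},\{2,3,4\}\}$. Call a value low if it is below $k/2$, and high otherwise. Send $x_2$ if $x_1,x_4$ are both low, and $x_3$ if both are high. Otherwise, use $k/2$ further codewords to send $(x_1+x_4)\bmod (k/2)$. This is a VP code of size $3k/2$. In a $\{1,2,3\}$-view with $x_4$ low, $L_1$ is the set of high values, $L_2$ is the whole alphabet, and $L_3$ is empty.
\end{example}

\begin{example}\label{eg:cycle}
For odd $m\ge3$, the \emph{$m$-cycle} has the request sets $R_j=\{j,j+1\}$, $j\in[1:m]$, with indices modulo $m$. It has no exact set, because an odd cycle is not bipartite. The set
\begin{equation}\label{eq:Sj}
S_j=\{j+1,j+3,\dots,j+m-2\}
\end{equation}
misses $R_{j-1}$ and meets every other request set exactly once. The 3-cycle is Example~1 of~\cite{ongvellambi}.
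\end{example}

\section{Results}

\begin{theorem}\label{thm:gap}
If an instance has a VP code of size $t<3k/2$ for some $k\ge2$, then it has an exact set. Hence, for every instance, either $t_k=k$ for all $k$, or $t_k\ge3k/2$ for all $k$.
\end{theorem}

The bound does not depend on the number of messages or receivers, because the proof compares only two receivers at a time.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
Put $e=t-k$. Then $0\le e<k/2$ and $t<2k-1$.

Consider an $R$-view $Q$. Some $L_i(Q)$ is the whole alphabet. Otherwise, there would be $y\in Q$ with $y_i\notin L_i(Q)$ for all $i\in R$, and $\E(y)$ could have no label. As $t<2k$, this index is unique. We call it the \emph{dominant index} $\delta(Q)$. Every other $l\in R$ has $|L_l(Q)|\le e$. We use two facts.
\begin{itemize}
\item[(A)] If $y\in Q$ and $y_l\notin L_l(Q)$ for all $l\in R\setminus\{\delta(Q)\}$, then $\E(y)$ has the label $(\delta(Q),y_{\delta(Q)})$ in $Q$.
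\item[(B)] Let $j\in R$, and let $y^0,\dots,y^{k-1}\in Q$ agree outside coordinate $j$, with $y^v_j=v$. If the codewords $\E(y^v)$, $v\notin L_j(Q)$, are distinct, then $\delta(Q)=j$.
\end{itemize}
Fact~(A) holds because no other label is correct for $y$. To prove~(B), suppose that $\delta(Q)=i\ne j$, and let $u$ be the common value of the $y^v_i$. None of the $k-|L_j(Q)|$ given codewords has a label with index $j$, or a label $(i,u')$ with $u'\ne u$. Labels of these two kinds account for at least $|L_j(Q)|$ and $k-1$ further codewords, respectively. So $t\ge2k-1$, a contradiction.

Now fix any realisation $x$, and let $Q_R$ be the $R$-view containing it. We show that $\{\delta(Q_R):R\in\cR\}$ is an exact set. Take $R,R'\in\cR$, write $Q=Q_R$ and $Q'=Q_{R'}$, and suppose that $j=\delta(Q')$ lies in $R$. It suffices to prove that $\delta(Q)=j$.

\emph{Step 1: finding an $R$-view with dominant index $j$.}
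Set $z_l=x_l$ for $l\notin R'$, and choose $z_l\notin L_l(Q')$ for $l\in R'\setminus\{j\}$ as follows. If $e=0$, take $z_l=x_l$. If $e\ge1$, then $k-e>e$ gives
\begin{equation}\label{eq:room}
k-e\ge2,
\end{equation}
and we take $z_l\ne x_l$. As $z_j$ varies, we obtain $k$ realisations in $Q'$, whose codewords are distinct by~(A). Since $j\in R$, they also lie in one $R$-view $P$, and $\delta(P)=j$ by~(B).

If $P=Q$, we are done. This includes the case $e=0$. So we may assume that \eqref{eq:room} holds, and that the values prescribed by $P$ and $Q$ differ precisely on $R'\setminus R$. Suppose, for a contradiction, that $i=\delta(Q)\ne j$.

\emph{Step 2: counting codewords in $P$.}
Call a value $v$ \emph{simple} if exactly one codeword, denoted $c_v$, has the label $(j,v)$ in $P$. Let $\sigma$ be the number of simple values. Every other value accounts for at least two codewords. Adding those whose label in $P$ has index $i$, we get
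\begin{equation}\label{eq:first}
t\ge 2k-\sigma+|L_i(P)|.
\end{equation}

\emph{Step 3: counting codewords in $Q$.}
For $l\in R\setminus\{i,j\}$, choose $y_l\notin L_l(P)\cup L_l(Q)$, which is possible as $2e<k$. For $u\notin L_i(P)$ and $v\notin L_j(Q)$, let $y^{u,v}\in Q$ have these values, together with $u$ in coordinate $i$ and $v$ in coordinate $j$. By~(A), its codeword has the label $(i,u)$ in $Q$. We claim that
\begin{equation}\label{eq:avoid}
\E(y^{u,v})\ne c_{v'}\quad\text{for every simple }v'\ne v.
\end{equation}
Using~\eqref{eq:room}, choose $p\in P$ with $p_j=v'$ and
\begin{align*}
p_l&=y^{u,v}_l &&\text{for } l\in R\setminus R',\\
p_l&\notin L_l(P)\cup\{y^{u,v}_l\} &&\text{for } l\in (R\cap R')\setminus\{j\}.
\end{align*}
Then $p_l\notin L_l(P)$ for all $l\in R\setminus\{j\}$, so $\E(p)=c_{v'}$ by~(A). The realisations $p$ and $y^{u,v}$ agree outside $R'$ and differ in every coordinate of $R'$. No output of receiver $R'$ is correct for both, so their codewords differ. This proves~\eqref{eq:avoid}.

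Fix $u\notin L_i(P)$. Suppose that each $\E(y^{u,v})$, $v\notin L_j(Q)$, is among the $\sigma$ codewords $c_{v'}$. By~\eqref{eq:avoid}, each such $v$ is then simple, with $\E(y^{u,v})=c_v$. These codewords are distinct, and~(B) gives $\delta(Q)=j$, contrary to our assumption. Thus, for every $u\notin L_i(P)$, some codeword other than the $c_{v'}$ has the label $(i,u)$ in $Q$. It follows that
\begin{equation}\label{eq:second}
t\ge\sigma+k-|L_i(P)|.
\end{equation}
Adding \eqref{eq:first} and~\eqref{eq:second} gives $2t\ge3k$, a contradiction.
\end{IEEEproof}

The next bound is weaker when there are many messages, but stronger for large alphabets. Its last assertion is the familiar two-step decoding chain.

\begin{lemma}\label{lem:pair}
Consider a VP code for an instance with no exact set. For every $x$, there is a pair $\{i,j\}$ of distinct indices, contained in a request set, that \emph{isolates} $x$: no other realisation that agrees with $x$ outside $\{i,j\}$ has the same codeword. Moreover,
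\begin{equation}\label{eq:pairs}
t_k\ge k^2\Big/\binom m2\qquad\text{and}\qquad\beta_k\ge2.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pair}]
The indices decoded at $x$ form a set that meets every request set and is not exact. So some receiver $R$ decodes an index $i$, while some receiver $R'$ decodes an index $j\in R\setminus\{i\}$. Let $y$ agree with $x$ outside $\{i,j\}$, with $\E(y)=\E(x)$. Receiver $R$ has the same input at $x$ and $y$, so $y_i=x_i$. Then so does receiver $R'$, and $y_j=x_j$.

In a code of size $t$, a given pair isolates at most $tk^{m-2}$ of the $k^m$ realisations. This gives the first bound. For a pliable code, the same pair works for every $x$, which gives the second.
\end{IEEEproof}

We now show that Theorem~\ref{thm:gap} has the right order.

\begin{theorem}\label{thm:cycle}
For every odd $m\ge3$ and every $k\ge2$, the $m$-cycle has $\beta_k=2$ and
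\begin{equation}\label{eq:cycle}
k+\frac{k(k-1)}{m}\le t_k\le k\left(4+\left\lfloor\frac{8k}{m}\right\rfloor\right).
\end{equation}
In particular, $t_k\le4k$ if $m>8k$.
\end{theorem}

The code is based on the following game. There are $N$ players with values $a=(a_1,\dots,a_N)$ from an alphabet of size $K$, and each player sees all values but its own. An \emph{$(N,K,C)$-selector} assigns to each $a$ a \emph{winner} $w(a)\in[1:N]$ and a \emph{hint} $h(a)$ from a set of size $C$. From the hint and the values that it sees, every player must be able to determine the winner, and the winner must also be able to determine its own value.

\begin{lemma}\label{lem:selector}
For every $K\ge1$ and every power of two $N\ge1$, there is an $(N,K,4+\lfloor2K/N\rfloor)$-selector.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:selector}]
We combine two selectors for two players in a knockout tournament.

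\emph{A $(2,2q,q+2)$-selector.}
Write $a_l=(p_l,b_l)$, with $p_l\in[0:q-1]$ and $b_l\in\{0,1\}$. The winner $w$ is 1 if $b_1=b_2$, and 2 otherwise. If $p_1\ne p_2$, the hint is the number $p_w$. If $p_1=p_2$, it is one of two special symbols, which names $w$. Given a numerical hint, player $l$ is the winner exactly when the hint differs from $p_{3-l}$. So both players always learn $w$. The winner obtains $p_w$ from the hint or from $p_1=p_2$, and obtains $b_w$ from $w$ and the other bit.

\emph{A $(2,5,4)$-selector.}
The hint is the entry in row $a_1$ and column $a_2$ of
\begin{equation}
\begin{bmatrix}
1&1&\underline2&\underline4&\underline3\\
\underline2&\underline4&1&1&\underline3\\
4&2&4&2&2\\
3&3&\underline2&\underline4&\underline1\\
\underline2&\underline4&3&3&\underline1
\end{bmatrix}.
\end{equation}
The underlined entries are those repeated in their column, and none of them is repeated in its row. Player~2 wins at these entries, and player~1 wins elsewhere. Player~1 knows the column. It can therefore tell whether the entry is underlined, and can locate the entry if not. Player~2 knows the row. If the hint occurs once in that row, it locates the entry. Otherwise, it knows that player~1 wins.

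\emph{Composition.}
An $(N_1,K,K')$-selector and an $(N_2,K',C)$-selector give an $(N_1N_2,K,C)$-selector. Form $N_2$ groups of $N_1$ players, apply the first selector in each group, and apply the second to the groups' hints. Announce only the final hint, and declare the winner of the winning group to be the overall winner. A player can compute the hints of all other groups, so it learns which group wins. If another group wins, the player sees all of that group's values and computes the winner. If its own group wins, it learns that group's hint and decodes as in the first selector.

A selector remains valid on a smaller alphabet. So the first construction takes an alphabet of size $4+g$ to hints of size $4+\lceil g/2\rceil$. Starting with $g=K$ and composing $\log N$ times gives an $(N,K,4+\lceil K/N\rceil)$-selector; for $N=1$, the hint is the value itself. If $N\le2K$, we are done, as $\lceil K/N\rceil\le\lfloor2K/N\rfloor$. If $N>2K$, then $N/2$ players already reduce the hint to five values, and composing with the $(2,5,4)$-selector reduces it to four.
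\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cycle}]
Sending $x_1$ and $\sum_{i\in S_1}x_i\bmod k$ is a pliable code. With Lemma~\ref{lem:pair}, this gives $\beta_k=2$.

For the upper bound, let $N$ be the largest power of two with $2N<m$, so that $4N>m$. Apply Lemma~\ref{lem:selector} with $K=k$ to the values $a=(x_2,x_4,\dots,x_{2N})$. Put $j=2w(a)$, and send
\begin{equation}
\E(x)=\Big(h(a),\ \sum_{i\in S_j}x_i \bmod k\Big).
\end{equation}
Each receiver lacks at most one entry of $a$, so it learns $j$. The two receivers that lack $x_j$ recover it as the winner's value. Every other receiver lacks exactly one term of the sum, and decodes that term. The size of the code is at most $k(4+\lfloor2k/N\rfloor)\le k(4+\lfloor8k/m\rfloor)$.

For the lower bound, take a code of size $t$. Suppose that an $R_j$-view contains $u$ realisations isolated by $R_j$. They use $u$ codewords of their own, and every other codeword covers at most $k$ realisations of the view. Hence $k^2\le u+(t-u)k$, that is, $u\le k(t-k)/(k-1)$. There are $mk^{m-2}$ views in all, and by Lemma~\ref{lem:pair} every realisation is isolated by some $R_j$. Therefore
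\begin{equation}
k^m\le mk^{m-2}\,\frac{k(t-k)}{k-1},
\end{equation}
which rearranges to the stated bound.
\end{IEEEproof}

Together, these results answer the question in the introduction, both for sizes and for rates.

\begin{corollary}\label{cor:main}
For every $k\ge2$,
\begin{equation}\label{eq:tau}
3k/2\le\tau(k)\le4k.
\end{equation}
An instance has $\alpha_*=1$ if and only if it has an exact set. Among all other instances with $m\ge17$ messages,
\begin{equation}\label{eq:rate}
\frac{\log(3/2)}{2\log m}\le\min\alpha_*-1\le\frac{2}{\log\lfloor(m-1)/8\rfloor}.
\end{equation}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
Theorems~\ref{thm:gap} and~\ref{thm:cycle} give~\eqref{eq:tau}. Take any instance with no exact set, so that $m\ge2$, and put $k_0=\frac32\binom m2\le m^2$. We have
\begin{equation}
\alpha_k\ge1+\frac{\log(3/2)}{\log k_0},
\end{equation}
by Theorem~\ref{thm:gap} if $k\le k_0$, and by~\eqref{eq:pairs} if $k\ge k_0$. This proves the characterisation of $\alpha_*=1$ and the lower bound in~\eqref{eq:rate}. For the upper bound, let $k=\lfloor(m-1)/8\rfloor$, and use the $(8k+1)$-cycle, with any remaining messages known to all receivers.
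\end{IEEEproof}

\begin{remark}
We have not determined the best constant in~\eqref{eq:tau}. The proof of Theorem~\ref{thm:gap} cannot be extended unchanged to $t=3k/2$. In Example~\ref{eg:half}, if $x_4$ is low and $x_1$ is high, the two receivers have the dominant indices 2 and 3, which do not form an exact set.
\end{remark}

For a fixed cycle, the lower bound in~\eqref{eq:cycle} has the correct leading term. In particular, the three-message example of~\cite{ongvellambi}, for which the bound $t_k\ge k^2/4$ was given there, has $t_k=k^2/3+O(k)$.

\begin{theorem}\label{thm:leading}
For the $m$-cycle with fixed odd $m\ge3$, we have $t_k=k^2/m+O(k)$ as $k\to\infty$. If $m$ divides $k$, then
\begin{equation}\label{eq:leading}
t_k\le k^2/m+m(m+1)k.
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:leading}]
By~\eqref{eq:cycle} and the monotonicity of $t_k$, it suffices to prove~\eqref{eq:leading}. Let $k=mq$, and write $x_i=(u_i,b_i)\in\mathbb Z_m\times\mathbb Z_q$. Define
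\begin{equation}\label{eq:s}
j=\sum_{i=1}^m u_i\in\mathbb Z_m,\qquad s=(-u_j,b_j)+\sum_{i\in S_j}x_i.
\end{equation}
The set $S_j\cup\{j\}$ meets each $R_i$, $i\ne j$, exactly once. So these receivers can decode from $j$ and $s$. From the same data, receiver $R_j$ learns $u_j+u_{j+1}$, $u_{j+1}-u_j$ and $b_j+b_{j+1}$. As $m$ is odd, it obtains $u_j$, and needs only $b_j$. It can also compute the set $\Lambda\subseteq\mathbb Z_q$ consisting of
\begin{itemize}
\item the values $b_i$ with $i\notin R_j$;
\item the solutions $b$ of $2b=b_j+b_{j+1}$, at most two in number;
\item the second component of $s-\sum_{i\in S_{j+1}}x_i$.
\end{itemize}
The last item is available because $S_{j+1}$ misses $R_j$. Note that $|\Lambda|\le m+1$.

If $b_j\in\Lambda$, send $s$, $j$ and the position of $b_j$ in $\Lambda$. All receivers can then decode. If $b_j\notin\Lambda$, send $(s,b_j)$, using a separate set of codewords. The total number of codewords is at most $km(m+1)+kq$.

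It remains to show that, in the second case, every receiver $R_i$ can determine $j$. Suppose that $x$ and $x'$ lie in one $R_i$-view and have the same codeword $(s,b)$, but have indices $j\ne j'$ in~\eqref{eq:s}. Since $b=b_j\notin\Lambda$, the first two items show that $b_l\ne b$ for all $l\ne j$. Hence $b_{j'}\ne b=b'_{j'}$, which forces $j'\in R_i$. Likewise $j\in R_i$, so by symmetry we may take $j=i$ and $j'=i+1$. Now $x$ and $x'$ agree on $S_{j+1}$. By~\eqref{eq:s} for $x'$, the third item of the set $\Lambda$ for $x$ equals $b'_{j+1}=b$. This contradicts $b\notin\Lambda$.
\end{IEEEproof}

On a long cycle, two bits take the place of a second symbol. Our last result shows that each further two bits allow the pliable rate to double.

\begin{theorem}\label{thm:double}
For all integers $k\ge2$ and $d\ge0$, there is an instance with at most $(2^{d+2}k)^d$ messages such that
\begin{equation}
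t_k\le4^dk,\qquad \beta_{k'}=2^d\ \text{ for every }k'\ge2.
\end{equation}
\end{theorem}

We use the acyclic-subgraph bound~\cite{baryossef,absent} in a form suited to induction. A family $\cF$ of sets of message indices is \emph{closed} if it contains $\emptyset$ and is closed under unions. A set is \emph{$\cF$-free} if it contains no nonempty member of $\cF$. An instance is \emph{$r$-hard} if every closed family $\cF$ with $\cF\cap\cR=\emptyset$ admits an $\cF$-free set of $r$ indices.

\begin{lemma}\label{lem:hard}
An $r$-hard instance has $\beta_k\ge r$ for every $k$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hard}]
Given a pliable code, let $\cF$ consist of all unions of the sets $\{i:x_i\ne y_i\}$ with $\E(x)=\E(y)$. If a request set $R$ were such a union, one of these sets would lie in $R$ and contain the index that $R$ decodes. That receiver would then err on $x$ or on $y$. So there is an $\cF$-free set $I$ of size $r$. The $k^r$ realisations that vanish outside $I$ have distinct codewords.
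\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:double}]
For $d=0$, take one message and one receiver. This instance is 1-hard, and is served by sending the message.

Suppose that an instance is $r$-hard, has pliable codes of rate $r$ over all alphabets, and has a VP code $\E$ of size $t$ for alphabet size $k$. We construct an instance with the same properties for $2r$ and $4t$.

Let $N$ be the power of two with $2t<N\le4t$. The new messages form $2N$ disjoint copies $A_1,\dots,A_N,V_1,\dots,V_N$ of the old ones. A set is \emph{valid on} a copy if its intersection with that copy is one of the old request sets. Declare $R$ to be a new request set if, for some $l\in[1:N]$,
\begin{itemize}
\item $R$ is valid on at least one of $A_l$ and $V_l$; and
\item for every $j\ne l$, $R$ is valid on $V_j$ and disjoint from $A_j$.
\end{itemize}
A receiver that is valid on a copy can decode a message from the old codeword of that copy.

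\emph{The VP code.}
Put $a_j=\E(x_{A_j})$, and take an $(N,t,4)$-selector from Lemma~\ref{lem:selector}. Send $h(a)$ and $\E(x_{V_w})$, where $w=w(a)$. This uses at most $4t$ codewords. A receiver $R$ with $l$ as above knows $a_j$ for all $j\ne l$, so it learns $w$. If $w\ne l$, it decodes from $V_w$. If $w=l$, it also learns $a_l$. It then has the codewords of both $A_l$ and $V_l$, and decodes from one on which it is valid.

\emph{The pliable code.}
Send pliable codewords for $V_1$ and $V_2$. Every request set is valid on at least one of these copies, so this is a pliable code of rate $2r$.

\emph{Hardness.}
Let $\cF$ be a closed family that contains no new request set. If each $V_j$ had a subset in $\cF$ that is valid on $V_j$, the union of these subsets would be a request set in $\cF$. So some $V_l$ has no such subset. Applying $r$-hardness to the members of $\cF$ inside $V_l$, we obtain an $\cF$-free set $I\subseteq V_l$ of size $r$.

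For each copy $W\in\{A_l\}\cup\{V_j:j\ne l\}$, consider the closed family
\begin{equation}
\cF_W=\{F\cap W:F\in\cF,\ F\subseteq I\cup W\}.
\end{equation}
If every $\cF_W$ had a member valid on $W$, the union of the corresponding sets $F$ would again be a request set in $\cF$. So some $\cF_W$ has none, and there is an $\cF_W$-free set $J\subseteq W$ of size $r$. Let $F\in\cF$ lie in $I\cup J$. Then $F\cap W$ is a member of $\cF_W$ inside $J$, and is empty. Thus $F\subseteq I$, and $F$ is empty. So $I\cup J$ is $\cF$-free, and the new instance is $2r$-hard.

After $d$ steps, we have a VP code of size $4^dk$, and Lemma~\ref{lem:hard} shows that the pliable rate is exactly $2^d$. Each step multiplies the number of messages by $2N\le8t$. Their final number is therefore at most $\prod_{i=0}^{d-1}(8\cdot4^ik)=(2^{d+2}k)^d$.
\end{IEEEproof}

\begin{remark}
For each $k$ and each $d\ge1$, the least overhead $\log(t_k/k)$ among instances with $\beta_*\ge2^d$ lies between $\log(3/2)$ and $2d$ bits, by Theorems~\ref{thm:gap} and~\ref{thm:double}. We do not know whether it must grow without bound as $d$ increases.
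\end{remark}

\end{document}
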